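# Neural Kernel Approximation for Linear Attention: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention replaces the softmax kernel by an inner product of features. In LUNA, Shahbazi et al. learn these features, and justify the design by a theorem stating that neural feature maps approximate multiplicatively decomposable kernels on compact sets. We give a short, self-contained proof. The difficulty is that Gaussian projections are unbounded, while the classical universal approximation theorem controls a network only on a compact set. We measure the network error against the weight $e^{\beta u^2}$. Density then follows from a brief moment argument, and the kernel bound from the triangle inequality. One argument covers bounded and unbounded activations, and the approximation holds uniformly on the domain with exponentially small failure probability.

## 1 Introduction

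Attention compares all pairs of tokens, at a cost quadratic in the sequence length. The cost becomes linear when the comparison is an inner product of finite feature vectors [1, 2]. LUNA [3] builds such vectors from projections $\omega_i^\top x$, a learned channel map $\psi$ and a learned envelope $h$. Its main theoretical result [3, Remark 1] says that one-hidden-layer networks suffice for $\psi$ and $h$. The error is split into a parametrization part [3, Propositions 2 and 4–6] and a sampling part [3, Proposition 3, Corollaries 1 and 3].

The argument in [3] quotes three universal approximation theorems and treats bounded and unbounded activations separately. Most of its parametrization analysis concerns the event that $\omega^\top x$ leaves the interval on which the network was fitted. We avoid fitting on an interval. We allow an error of $\eta e^{\beta u^2}$ at every $u\in\mathbb R$, which a Gaussian projection can integrate. The fast growth of this weight also makes the approximation easy to prove, because a measure that integrates it is determined by its moments.

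**Contributions.**

- We prove the parametrization bound for clipped and unclipped networks at once, without citing any universal approximation theorem. The integrable-envelope condition of [3] is not needed.
- We obtain both sampling regimes from one elementary inequality. We also prove the uniform bound announced in [3, Remark 1], for which the appendix of [3] gives estimates only at fixed pairs of points.
- We show that the Gaussian representation assumed in [3] cannot be dropped, unless the law of the projections may be chosen too.

## 2 Related Work

### 2.1 From Random to Learned Features

Rahimi and Recht [4] introduced random Fourier features and proved uniform convergence by combining a net with a Lipschitz estimate. Sutherland and Schneider [5] refined their analysis, and our uniform bound follows the same scheme. Ma, Yang and Yang [6] study learnable activations of Gaussian projections, approximating a compactly supported activation by radial basis functions.

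### 2.2 From Compact to Weighted Approximation

Proving density of networks by showing that an annihilating measure vanishes is Cybenko's method [7]. Smoothing a non-polynomial activation and differentiating in the inner weight to produce monomials is the method of Leshno, Lin, Pinkus and Schocken [8]; see also Hornik [9] and Pinkus [10]. Weighted theorems on unbounded domains are due to Cuchiero, Schmocker and Teichmann [11] and to Neufeld and Schmocker [12]. The latter work uses polynomial weights and a distributional Tauberian argument.

### 2.3 Positioning This Proof

Our Lemma 1 combines the methods of [7] and [8]. For Lipschitz activations its statement also follows from [12, Theorem 2.7], so we do not claim it as new. The simplification is the observation that kernel approximation needs only a Gaussian weight. For that weight a power series replaces the Tauberian argument, and the resulting estimate replaces the case analysis of [3].

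This route also avoids two problematic steps in [3]. The proof of its Proposition 4 multiplies a clipping level by the probability of leaving a compact set, although the level depends on the set. The proof of its Proposition 6 uses uniform approximation on the whole line. This fails for the admissible activation $t+\sin t$, whose bounded networks are almost periodic and so cannot approximate a nonzero function vanishing at infinity.

## 3 Approximating Kernels with Learned Features

### 3.1 Preliminaries: Features and Their Kernels

A *network* on $\mathbb R^n$ is a finite linear combination of functions $u\mapsto\sigma(a^\top u+b)$. A vector-valued network has such coordinates. *Clipping at level $M$* projects each coordinate onto $[-M,M]$.

Fix a nonempty compact set $K\subset\{x\in\mathbb R^d:\|x\|\le R\}$, with $R>0$. Let $\omega,\omega_1,\omega_2,\dots$ be i.i.d. random vectors in $\mathbb R^d$. A feature map $\phi(\omega,x)\in\mathbb R^L$ has population and empirical kernels

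$$
k_\phi(x,y)=\mathbb E\big[\phi(\omega,x)^\top\phi(\omega,y)\big],\qquad
\hat k_{\phi,m}(x,y)=\frac1m\sum_{i=1}^m\phi(\omega_i,x)^\top\phi(\omega_i,y).
$$

We write $\|\cdot\|_K$ for the supremum norm on $K\times K$.

**Assumption 1.**

1. $A:=\mathbb E\,e^{\alpha\|\omega\|^2}<\infty$ for some $\alpha>0$.
2. The target is $k=k_\phi$ with $\phi(\omega,x)=h(x)\psi(\omega^\top x)$. The maps $h:\mathbb R^d\to\mathbb R$ and $\psi:\mathbb R\to\mathbb R^L$ are continuous, and $x\mapsto k(x,x)$ is finite and continuous on $K$.
3. The activation $\sigma$ is Lipschitz and is not a polynomial.

This contains the setting of [3]. There $\omega\sim\mathcal N(0,I_d)$, so (1) holds with $\alpha=1/4$. The representation in (2) is part of [3, Assumption 1(6)], and continuity of the features is assumed in [3, Proposition 4]. The diagonal is continuous because the decomposition $k(x,y)=h(x)k'(x-y)h(y)$ gives $k(x,x)=k'(0)h(x)^2$. Condition (3) is [3, Assumption 1(7)].

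### 3.2 Main Result

**Theorem 1 (Neural Approximation of Kernels).** *Under Assumption 1, for every $\varepsilon>0$ there are networks $h_{NN}:\mathbb R^d\to\mathbb R$ and $\psi_{NN}:\mathbb R\to\mathbb R^L$, and constants $C,c>0$, such that $\phi_{NN}(\omega,x)=h_{NN}(x)\psi_{NN}(\omega^\top x)$ satisfies*

$$
\|k-k_{\phi_{NN}}\|_K\le\frac\varepsilon2,\qquad
\mathbb P\big(\|k-\hat k_{\phi_{NN},m}\|_K>\varepsilon\big)\le Ce^{-cm}\quad\text{for all }m\ge1 .
$$

*The same holds with $\psi_{NN}$ clipped at a suitable level.*

As in [3], we bound two errors:

- **Parametrization error**, the distance from $k$ to $k_{\phi_{NN}}$;
- **Sampling error**, the distance from $k_{\phi_{NN}}$ to $\hat k_{\phi_{NN},m}$.

**Proposition 1 (Parametrization Error).** *Under Assumption 1, for every $\varepsilon>0$ there are networks $h_{NN},\psi_{NN}$ with $\|k-k_{\phi_{NN}}\|_K\le\varepsilon$. The bound persists when $\psi_{NN}$ is clipped at a suitable level.*

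*Sketch of the proof.* Clip $\psi$, approximate the result within $\eta e^{\beta u^2}$, and take $L^2$ norms at $u=\omega^\top x$. The complete proof is in Appendix B.

**Proposition 2 (Sampling Error).** *Let $\phi$ be any feature map, measurable in $\omega$, and put $D_m=\hat k_{\phi,m}-k_\phi$.*

*(i) Suppose $\mathbb E\,e^{\|\phi(\omega,z)\|^2/B^2}\le2$ for $z\in\{x,y\}$. Then for all $t>0$,*

$$
\mathbb P\big(|D_m(x,y)|\ge t\big)\le2\exp\Big(-\frac m4\min\Big\{\frac{t^2}{B^4},\frac t{B^2}\Big\}\Big).
$$

*If $\|\phi(\omega,z)\|\le B_0$ for all $\omega$ and $z\in\{x,y\}$, the probability is at most $2\exp(-mt^2/(16B_0^4))$.*

*(ii) Suppose that on $K$ the map $x\mapsto\phi(\omega,x)$ is bounded by $G(\omega)$ and is $G(\omega)$-Lipschitz, where $\mathbb E\,e^{G^2/B^2}\le2$. Then for $0<t\le B^2$,*

$$
\mathbb P\big(\|D_m\|_K\ge t\big)\le4\Big(1+\frac{24RB^2}t\Big)^{2d}\exp\Big(-\frac{mt^2}{16B^4}\Big).
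$$

Part (i) gives the unbounded and bounded regimes of [3, Proposition 3].

*Sketch of the proof.* Apply Chernoff's method at one pair of points, then a union bound over a net. The complete proof is in Appendix C.

*Proof of Theorem 1.* Apply Proposition 1 with $\varepsilon/2$. The networks are Lipschitz, clipped or not. Hence $\phi_{NN}$ satisfies the hypothesis of Proposition 2(ii) with $G=C_0(1+\|\omega\|)$ for some $C_0$. A suitable $B$ exists by Assumption 1(1) and dominated convergence. Take $t=\min\{\varepsilon/2,B^2\}$ and add the two errors. ∎

## 4 Conclusion

The approximation theorem for LUNA features reduces to one weighted density lemma, a three-term triangle inequality and a standard concentration argument. The appendices prove each of these. Like the original result, ours gives no bound on the network widths.

# Supplementary Material

Appendices A–C contain the complete proofs. Appendix D discusses the hypotheses and constants, and is not used in the proof of Theorem 1.

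## A Fundamental Results

**Lemma 1 (Weighted approximation).** *Let $\sigma$ be continuous, not a polynomial, and of at most exponential growth. Let $w(u)=e^{\beta\|u\|^2}$ on $\mathbb R^n$, with $\beta>0$. For every bounded continuous $f:\mathbb R^n\to\mathbb R$ and every $\eta>0$, some network $g$ satisfies $|f-g|\le\eta w$ everywhere.*

*Proof.* The function $f/w$ and all quotients $g/w$ belong to $C_0(\mathbb R^n)$. Suppose the claim fails. By the Hahn–Banach and Riesz representation theorems, a nonzero finite signed measure annihilates every $g/w$. Dividing this measure by $w$ gives $\nu\ne0$ with

$$
\int w\,d|\nu|<\infty,\qquad\int\sigma(a^\top u+b)\,d\nu(u)=0\quad\text{for all }a,b. \tag{1}
$$

In particular $e^{C\|u\|}$ is $|\nu|$-integrable for every $C$. This justifies all exchanges of integrals, derivatives and sums below.

Fix $a\in\mathbb R^n$ and an integer $j\ge0$. Since $\sigma$ is not a polynomial, its $j$-th distributional derivative is nonzero. That is, $\int\sigma\rho^{(j)}\ne0$ for some $\rho\in C_c^\infty(\mathbb R)$. Put $s(t)=\int\sigma(t+b)\rho(b)\,db$. Its derivatives

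$$
s^{(\ell)}(t)=(-1)^\ell\int\sigma(t+b)\rho^{(\ell)}(b)\,db
$$

grow at most exponentially, and $s^{(j)}(0)\neq0$.

Replace $a$ by $ta$ in (1) and integrate against $\rho(b)\,db$. This gives $\int s(t\,a^\top u)\,d\nu(u)=0$ for all $t$. Differentiating $j$ times at $t=0$ yields

$$
s^{(j)}(0)\int(a^\top u)^j\,d\nu(u)=0 .
$$

All these moments therefore vanish, and for every $a$,

$$
\int e^{ia^\top u}\,d\nu(u)=\sum_{j\ge0}\frac{i^j}{j!}\int(a^\top u)^j\,d\nu(u)=0 .
$$

A finite measure with zero Fourier transform is zero, a contradiction. ∎

The next lemma is a standard form of Bernstein's inequality.

**Lemma 2.** *If $\mathbb E\,e^{|X|}\le2$ and $\bar X$ is the mean of $m$ independent copies of $X$, then for all $t>0$,*

$$
\mathbb P(|\bar X-\mathbb EX|\ge t)\le2e^{-m\min\{t^2,t\}/4}.
$$

*Proof.* For $|\lambda|\le1$, the exponential series gives $e^{\lambda X}\le1+\lambda X+\lambda^2(e^{|X|}-1)$. Hence $\mathbb E\,e^{\lambda X}\le e^{\lambda\mathbb EX+\lambda^2}$. By Markov's inequality, each tail is at most $e^{-m(\lambda t-\lambda^2)}$ for $0<\lambda\le1$. Take $\lambda=\min\{t,1\}/2$. ∎

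## B Parametrization Error in the Learned Kernel

*Proof of Proposition 1.* Put $H=\max_K|h|$ and $S=\max_Kk(x,x)^{1/2}$. Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$, and fix $\delta>0$.

**Clipping.** The functions

$$
\tau_T(x)=\mathbb E\big[\|\phi(\omega,x)\|^2\mathbf 1_{\|\omega\|>T}\big]
=k(x,x)-\mathbb E\big[\|\phi(\omega,x)\|^2\mathbf 1_{\|\omega\|\le T}\big]
$$

are continuous on $K$ and decrease to $0$ as $T\to\infty$. By Dini's theorem, $\tau_T\le\delta^2$ on $K$ for some $T$. Let $\psi^M$ be $\psi$ clipped at $M=\max_{|u|\le RT}\|\psi(u)\|$. Then $\|\psi-\psi^M\|\le\|\psi\|$ everywhere, and the difference vanishes at $\omega^\top x$ when $\|\omega\|\le T$ and $x\in K$. Thus

$$
\|h(x)(\psi-\psi^M)(\omega^\top x)\|_2\le\delta\qquad(x\in K). \tag{2}
$$

**Approximation.** Take $\beta=\alpha/(2R^2)$, so that $\|e^{\beta(\omega^\top x)^2}\|_2\le\sqrt A$ for $x\in K$. Apply Lemma 1 to each coordinate of $\psi^M$, and to $h$ clipped at $H$. Since the weight is bounded on $K$, for any $\eta>0$ we obtain networks with

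$$
\|\psi^M(u)-\psi_{NN}(u)\|\le\eta e^{\beta u^2}\ \text{ on }\mathbb R,\qquad|h-h_{NN}|\le\eta\ \text{ on }K. \tag{3}
$$

Now decompose

$$
h\psi-h_{NN}\psi_{NN}=h(\psi-\psi^M)+(h-h_{NN})\psi^M+h_{NN}(\psi^M-\psi_{NN}).
$$

By (2) and (3), for all $x\in K$,

$$
\|\phi(\omega,x)-\phi_{NN}(\omega,x)\|_2\le\delta+\eta\sqrt L\,M+(H+\eta)\eta\sqrt A .
$$

The level $M$ was fixed before $\eta$, so we may choose $\eta$ to make this at most $2\delta$. Since $\|\phi(\omega,x)\|_2\le S$, Cauchy–Schwarz gives

$$
\|k-k_{\phi_{NN}}\|_K\le2\delta S+(S+2\delta)\,2\delta,
$$

which is at most $\varepsilon$ for small $\delta$. Finally, clipping at $M$ is a contraction that fixes $\psi^M$. So (3), and with it the conclusion, remains true for the clipped $\psi_{NN}$. ∎

## C Sampling Error Induced by $\omega_i$

*Proof of Proposition 2.* Put $F_{x,y}=\phi(\omega,x)^\top\phi(\omega,y)$.

(i) We have $|F_{x,y}|\le\frac12\|\phi(\omega,x)\|^2+\frac12\|\phi(\omega,y)\|^2$. By convexity, $\mathbb E\,e^{|F_{x,y}|/B^2}\le2$, so Lemma 2 applies to $F_{x,y}/B^2$. In the bounded case take $B^2=2B_0^2$. Then $|D_m(x,y)|\le B^2$, so only $t\le B^2$ matters, and there the minimum is the quadratic term.

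(ii) The hypothesis gives

$$
|F_{x,y}-F_{x',y'}|\le G^2\big(\|x-x'\|+\|y-y'\|\big),\qquad\mathbb E\,G^2\le B^2 .
$$

By Lemma 2, the empirical mean of $G^2$ is at most $2B^2$ outside an event of probability at most $2e^{-m/4}$. Outside that event, $D_m$ is $3B^2$-Lipschitz in each argument.

Take a maximal $r$-separated subset of $K$, with $r=t/(12B^2)$. Comparing volumes shows that it has $N\le(1+2R/r)^d$ points. Moving both arguments to nearest points of this set changes $D_m$ by at most $6B^2r=t/2$. Part (i) at level $t/2$ and a union bound give

$$
\mathbb P(\|D_m\|_K\ge t)\le2e^{-m/4}+2N^2e^{-mt^2/(16B^4)}\le4N^2e^{-mt^2/(16B^4)}.\qquad∎
$$

## D Remarks on Hypotheses and Constants

**Remark 1 (The Gaussian representation is a genuine hypothesis).** In [3], the representation in Assumption 1(6) is attributed to Bochner's theorem. That theorem supplies a spectral measure, which need not be Gaussian. For $\omega\sim\mathcal N(0,I_d)$, the decomposition $k=hk'h$ alone does not imply the conclusion.

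Take $d=2$, $K=\{\pm e_1,\pm e_2\}$ and $k(x,y)=e^{-(x_1-y_1)^2}$. For a kernel $\kappa$, let

$$
q_\kappa(x)=\frac{\kappa(x,-x)^2}{\kappa(x,x)\,\kappa(-x,-x)} .
$$

Then $q_k(e_1)=e^{-8}$ and $q_k(e_2)=1$. So every $\kappa$ sufficiently close to $k$ has $q_\kappa(e_1)<\frac12<q_\kappa(e_2)$.

For features $h(x)\psi(\omega^\top x)$, the envelope cancels from this ratio, and $\omega^\top e_1$ and $\omega^\top e_2$ have the same law. A population kernel therefore has equal ratios at $e_1$ and $e_2$. An empirical kernel satisfies both inequalities with probability at most $1/2$, whatever $m$ is.

**Remark 2 (Choosing the projection law).** The obstruction disappears if the law of $\omega$ may depend on the target. Let $k(x,y)=h(x)k'(x-y)h(y)$, with $h$ continuous and $k'$ real, continuous and positive definite. Bochner's theorem gives a random vector $\xi$ with $k'(z)=k'(0)\,\mathbb E\cos(\xi^\top z)$. Set

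$$
\omega=\xi\,\mathbf 1_{\|\xi\|\le T},\qquad\psi=\sqrt{k'(0)}\,(\cos,\sin).
$$

The resulting kernel satisfies Assumption 1 and lies within $2k'(0)H^2\,\mathbb P(\|\xi\|>T)$ of $k$ on $K\times K$. Choose $T$ to make this at most $\varepsilon/4$, and apply Theorem 1 with $\varepsilon/2$. Both conclusions then hold for $k$.

**Remark 3 (Pointwise constants).** Let $\omega\sim\mathcal N(0,I_d)$. A neural feature map satisfies $\|\phi_{NN}(\omega,x)\|\le a+b|\omega^\top x|$ on $K$ for some $a,b$. Proposition 2(i) then holds with $B^2=8(a^2+b^2R^2)$, because $\mathbb E\,e^{(1+Z^2)/4}=\sqrt2\,e^{1/4}<2$ for a standard normal $Z$. More generally, any feature map that is $\Lambda$-Lipschitz in $\omega$ admits a finite $B$ at each pair of points.

The appendix of [3] expresses its constants through $\Lambda$. For features bounded by $B_0$, the product $F_{x,y}$ is $2B_0\Lambda$-Lipschitz in $\omega$. An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$ and deviates from its mean by $t$ with probability at most $2e^{-t^2/(2\ell^2)}$ [13]. Taking $\ell=2B_0\Lambda/\sqrt m$ gives that form of the bound directly.

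For unbounded features, the constants cannot depend on $\Lambda$ alone, as they do in [3, Corollary 3]. The feature $a+\omega^\top e_1$ has $\Lambda=1$, but its square has variance $4a^2+2$. This is why Proposition 2 is stated in terms of $B$.
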